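# One Drill Is Enough: Online Building Evacuation under Unknown Individual Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavior-based evacuation planning faces two obstacles: evacuees behave differently from one another, and drills are too rare to learn how they behave. We show that a constant-factor guarantee does not require learning the behavior model. Suppose that each person becomes available for guidance at a random time and place, drawn independently from an unknown personal distribution. After observing one drill, an online policy can evacuate, in expectation, at least a quarter as many people as a clairvoyant planner. This holds in every building, for all deadlines at once, and with no capacity violated. If people respond in independent waves, the policy uses every passage at every time with exactly half the planner's expected flow, and this factor is optimal. With no drill, the best ratio can be $O(1/\log n)$ for $n$ people. The one-drill policy takes exponential time in general. With polynomially many drills or simulations, we reach the factor $1/4$ in polynomial time, up to an arbitrarily small additive loss.

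## 1. Introduction

Offices, malls and airports sometimes have to be emptied in minutes. Some occupants react at once. Others finish what they are doing, or try a familiar route before they look for help. A system that locates people through their phones can respond to this as it happens. However, it must send the early responders into corridors and staircases before it knows where the later ones will appear.

Mazumdar, Pal, Parisi and Subrahmanian [1] formulated evacuation planning under a behavior model. Their algorithms take one known model for the whole population. They name two difficulties that remain: each evacuee may have a different model, and a building holds only two or three drills a year from which to learn. This paper addresses both.

*We make three assumptions.* First, the time and place at which a person becomes available do not depend on the instructions given to others, and a person who receives a route follows it. Second, capacities constrain the guided traffic only. Similarly, [1] imposes capacities on instructions but not on deviations from them. Third, a drill and an emergency are independent draws from the same distribution. The benchmark is a clairvoyant planner that knows everybody's behavior in advance. We prove the following.

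1. Without a drill, no policy achieves a constant fraction of the benchmark. The same holds with any number of drills if behaviors may be arbitrarily correlated (Theorem 1).
2. If people respond in independent waves, one drill suffices to reproduce any clairvoyant planner at exactly half scale (Theorem 2, Corollary 1). No larger scale is possible (Proposition 2).
3. If people act independently, with arbitrary personal distributions over response times and places, one drill gives a quarter of the benchmark for every deadline (Corollary 2).
4. These guarantees on the number of people evacuated can be reached in time exponential only in the number of response times (Proposition 5). With more drills, polynomial time suffices for independent people (Theorem 3).

The difficulty is that a long route offers many chances for a collision, so randomized rounding loses a factor that grows with route length. We avoid this loss by planning jointly for all the histories obtained by exchanging parts of the drill with parts of the emergency. One nonvanishing exterior product certifies that everyone on the move, in all these histories, can still get out. Multilinearity then lets each person take another step at no loss.

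## 2. Related Work

Evacuation with obedient evacuees is a problem of flows over time [2, 3, 4]. Løvås [5] models individual wayfinding. Mazumdar et al. [1] prove NP-hardness for general behavior models and give an integer program and a heuristic. Their plans are fixed at time zero, and behavior may depend on the plan. Our policies adapt, and behavior is individual and unknown. Neither framework contains the other.

Awerbuch, Azar and Plotkin [6] obtain a logarithmic ratio for adversarial online routing with large capacities. For independent requests with known distributions, the bundle prophet inequality of Correa et al. [7] gives $1/(L+1)$ when a route uses at most $L$ resources. Ghuge, Singla and Wang [8] obtain $1-\varepsilon$ from a single sample when every capacity is at least polylogarithmic in the size of the instance. Doors and stairs need not meet this condition.

Rubinstein, Wang and Weinberg [9] showed that one sample gives the optimal factor $1/2$ for choosing one item. This was recently extended to matroids [10], and to bipartite matching and XOS allocations [11, 12]. These are the closest results to ours. Matching is the case in which a route has one step. The matroid result selects people who *could* all have been routed, but it lets their routes be chosen in hindsight. We require each step to be chosen before it is walked. To our knowledge, no constant factor was known for this problem, even with known distributions.

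Several ingredients come from earlier work. Pairing a sample with the real value through a fair coin is from [9], and re-randomizing only the past pairs also appears in [12]. Bérczi et al. [13] and Abdi et al. [14] control a recursively defined distribution of accepted sets through a linear representation, and that idea was our starting point. The path vectors of Section 5 are classical [15]. Recursive series-parallel graphs are a standard source of online lower bounds [16]. Our main addition is a certificate that survives the movement of evacuees and preserves the expected flow on every arc.

| Work | Data needed | Ratio | Restriction |
|---|---|---|---|
| [7] | distributions | $1/(L+1)$ | routes of length at most $L$ |
| [8] | one sample | $1-\varepsilon$ | large capacities |
| [10] | one sample | $1/2$ | routes chosen in hindsight |
| [11, 12] | one sample | $1/2$ | one-step routes |
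| Corollary 1 | one sample | $1/2$ | none of these |

*Table 1: Guarantees for independent arrivals in a fixed order, as applied to evacuation.*

## 3. Online Behavior-Based Evacuation Framework

There are $n$ people, and the time points are $0,1,\dots,t_{\max}$.

**Definition 1 (Building graph).** A building graph $G=\langle V,E,EX,c,d\rangle$ is a directed graph with exits $EX\subseteq V$, positive integer capacities $c$ on $V\cup E$, and positive integer travel times $d$ on $E$. Exits have capacity at least $n$.

At each time point, at most $c(v)$ guided people may be at vertex $v$, and at most $c(e)$ may enter edge $e$. This is the usual convention for flows over time. In [1], $c(e)$ instead bounds the number of people on $e$.

### 3.1 Evacuation Schedules

We expand $G$ over time. There is a *slot* $(v,t)$ of time $t$ for each vertex $v$. There is a slot $(e,t)$ of time $t+\frac12$ for each edge $e$ with $t+d(e)\le t_{\max}$. For $v\notin EX$, we link $(v,t)$ to $(v,t+1)$ and to $(e,t)$ for every edge $e$ leaving $v$, whenever these slots exist. For $e=(v,w)$, we link $(e,t)$ to $(w,t+d(e))$.

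A slot of capacity $c$ is split into $\min(c,n)$ *cells*, each holding one person. A link between two slots gives arcs from all cells of the first to all cells of the second. Let $X$ be the set of exit cells and let $\tau(x)$ be the time of cell $x$. Our algorithms use only two facts: $\tau$ increases strictly along arcs between cells, and exit cells have no outgoing arcs.

**Definition 2 (Request, outcome).** A *request* $\rho=(p,t,A)$ says that person $p$ becomes available at time $t$ and is willing to start a route in any slot of $A$. All slots in $A$ have time at least $t$. We treat $\rho$ as an extra node with $\tau(\rho)=t$ and with arcs to the cells of $A$. An *outcome* $R$ is a set of requests with at most one per person. Its requests of time $t$ form the *wave* $R_t$.

The set $A$ describes both a person's location and their patience. A person who never accepts guidance makes no request.

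**Definition 3 (Schedule).** A *schedule* $es$ for $R$ is a set of node-disjoint paths, each leading from a request in $R$ to an exit cell. Its arc incidence vector is $\chi(es)$. The number of its paths that end by time $D$ is $N_{es}(D)$, and $\mathrm{OPT}(R,D)$ is the maximum of this number over all schedules for $R$.

**Example 1.** A room $u$ has edges to two staircases $s_1,s_2$, and each staircase has an edge to the exit. All travel times and all capacities except the exit's equal 1, and $t_{\max}=2$. Person $p_1$ makes the request $\rho=(p_1,0,\{(u,0)\})$. Person $p_2$ wanders to one of the staircases and makes a request $\sigma_i=(p_2,1,\{(s_i,1)\})$. Both people can be evacuated, but only if $p_1$ is sent to the other staircase at time 0. □

A *planner* is any function $\mathrm{Plan}$ that maps each outcome to a schedule for it. The following fact is classical (cf. [3]).

**Proposition 1.** *There is a planner, called the earliest-arrival planner, with $N_{\mathrm{Plan}(R)}(D)=\mathrm{OPT}(R,D)$ for all $R$ and $D$. It runs in time polynomial in $|G|$, $n$ and $t_{\max}$.*

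**Proof.** In a digraph, the sets of nodes that can be reached by disjoint paths from a fixed set are the independent sets of a matroid [17]. Apply this to $R$ and the exit cells. Choose a basis greedily in order of time, testing independence by maximum flow. For every $D$, this basis contains a largest independent set of exit cells of time at most $D$. □

### 3.2 Online Evacuation Problem

**Definition 4 (Behavior model, policy).** A *behavior model* is a probability distribution on outcomes. The emergency $R$ and the *drills* are independent draws from it. A *policy* knows $G$ and the drills in advance, and sees $R_t$ at time $t$. It builds node-disjoint routes that start at requests of $R$. An arc leaving a node $x$ must be chosen irrevocably at a time point no later than $\tau(x)$.

A policy may use randomness and may decline requests. We want its schedule $es$ to satisfy $\mathbb E[N_{es}(D)]\ge\alpha\,\mathbb E[\mathrm{OPT}(R,D)]$ with $\alpha$ as large as possible. Every route built by our policies reaches an exit. Our impossibility results hold even for policies that may leave routes unfinished.

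## 4. Limits of Online Evacuation

We first show that some data and some independence are both necessary, even when only the delays are uncertain.

**Theorem 1.** *For all integers $k\ge0$ and $c\ge1$, there are a building with $n=c4^k$ people and all capacities at least $c$, a deadline $D$, and a behavior model with the following properties. Every possible outcome has $\mathrm{OPT}(R,D)=c2^k$. Every policy, even one that knows the model and has any number of drills, satisfies*
$$\mathbb E[N_{es}(D)]\le \frac{4}{k+4}\,c2^k .$$
*In particular, for every policy that uses no drill, this bound holds on some fixed outcome.*

**Proof.** Let $B_0$ be a path with three vertices, whose middle vertex is called a *gate*. A *block* consists of two copies of $B_{k-1}$ in parallel, with their terminals identified. The graph $B_k$ consists of two blocks in series. Its right terminal is the exit. Gates have capacity $c$, everything else has capacity $n$, and all travel times are 1.

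The gates form $2^k$ columns of $2^k$ gates each. Column $j$, for $0\le j<2^k$, is at distance $2j+1$ from the left terminal. Let $D=t_{\max}=2^{k+1}$.

Every block, at every level of the recursion, selects one of its two copies by an independent fair coin. A gate is *active* if all copies containing it are selected, so each column has one active gate. We associate $c$ people with each gate. If gate $g$ in column $j$ is active, its people make requests at time $2j+1$ with $A=\{(g,t):t\ge 2j+1\}$. Nobody else makes a request.

*The optimum.* By induction, all $c2^k$ responding people can reach the right terminal without waiting. The $c2^{k-1}$ people in each block cross their own selected copy. Those from the first block then cross the unselected copy of the second block, which has $2^{k-1}$ gate-disjoint paths.

*A single walker.* Consider a left-to-right path whose gate in each column depends only on the active gates of earlier columns and on independent randomness. We claim that it meets an active gate with probability $h_k$, where
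$$h_0=1,\qquad 1-h_k=(1-h_{k-1}/2)^2 .$$
The walker chooses its copy in the first block before learning anything about that block. With probability $1/2$ this copy is the selected one, and the induction hypothesis applies inside it. Otherwise the copy contains no active gate. After conditioning on the walker's randomness and all coins of the first block, the same argument applies to the second block. This proves the claim.

Since $h_k=h_{k-1}(1-h_{k-1}/4)$, we have $1/h_k\ge 1/h_{k-1}+1/4$. Hence $h_k\le4/(k+4)$.

*A policy.* Call a cell *timely* if it belongs to $(g,2j+1)$ for a gate $g$ in column $j$. A route that finishes by $D$ never waits, so all its gate cells are timely. Match a timely cell of column $j-1$ to one of column $j$ if some route uses both. This partial matching is fixed by time $2j$, before the active gate of column $j$ is revealed.

Each vertex between two columns has equally many gates on its two sides. We can therefore extend the matching, by a fixed rule, to a perfect matching that respects the graph. These matchings form $c2^k$ lanes, each of which is a walker as above. Distinct successful routes lie on distinct lanes, and each such lane meets an active gate. Thus $\mathbb E[N_{es}(D)]\le c2^kh_k$. The last assertion follows by averaging over outcomes. □

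**Proposition 2.** *Let $\alpha>1/2$. There are a planner and a model with two independent people, whose response times are fixed, such that no policy evacuates each person with at least $\alpha$ times the planner's probability.*

**Proof.** Delete $s_2$ from Example 1. Person $p_1$ always makes request $\rho$. Person $p_2$ makes request $\sigma_1$ with probability $\varepsilon$ and otherwise makes none. The planner serves $p_2$ if possible, and otherwise serves $p_1$.

The policy must place $p_1$ in $(s_1,1)$ with probability at least $\alpha(1-\varepsilon)$, and it decides this at time 0. It therefore evacuates $p_2$ with probability at most $\varepsilon(1-\alpha(1-\varepsilon))$. This is at least $\alpha\varepsilon$ only if $\alpha\le1/(2-\varepsilon)$, which fails for small $\varepsilon$. □

## 5. Algebraic Certificates for Schedules

Give every arc $e$, including the arcs leaving requests, an indeterminate $\xi_e$. Each node $x$ receives a vector $a_x$ with coordinates indexed by $X$. For $x\in X$, it is the corresponding unit vector. For all other nodes,
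$$a_x=\sum_{e=(x,y)}\xi_e\,a_y. \tag{1}$$

We will keep track of many evacuations together and distinguish them by *labels*. For a positive integer $b$, called the *width*, each label $i$ has a vector $z_i=(z_{i,1},\dots,z_{i,b})$ of new indeterminates. Let $\mathbb F=\mathbb Q(z)$.

**Definition 5 (Pool, target).** A *token* is a pair $(x,i)$ of a node and a label. A *pool* $\Pi$ is a finite multiset of tokens. Up to sign, put
$$\Delta_b(\Pi)=\bigwedge_{(x,i)\in\Pi}a_x\otimes z_i .$$
This is a polynomial in the variables $\xi_e$ whose coefficients lie in the exterior algebra of $\mathbb F^X\otimes\mathbb F^b$. A nonnegative integer vector $f$ on the arcs is a *$b$-target* of $\Pi$ if the monomial $\xi^f=\prod_e\xi_e^{f_e}$ has a nonzero coefficient. The pool is *$b$-free* if it has a $b$-target.

Equivalently, $\Pi$ is $b$-free if its vectors $a_x\otimes z_i$ are linearly independent over $\mathbb F(\xi)$. A target describes the total flow that the tokens have still to carry. Three facts are immediate from the definition.

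- **(F1)** A free pool contains no token twice, and it stays free when tokens are deleted.
- **(F2)** A $b$-free pool has at most $b$ tokens at any node.
- **(F3)** If all tokens are at exit cells, the only possible target is $0$.

The next four lemmas create and transform pools.

**Lemma 1 (Start).** *Let $es$ be a schedule, let $Y$ be a set of exit cells that it does not use, and let $i$ be a label. Form a pool with one token labeled $i$ at each request served by $es$ and at each cell of $Y$. Then $\chi(es)$ is a 1-target of this pool.*

**Proof.** Set $\xi_e=0$ for all arcs outside $es$. For a served request $\rho$, the vector $a_\rho$ becomes the product of the variables on its path times the unit vector of its exit cell. So $\Delta_1$ becomes $\xi^{\chi(es)}$ times a power of $z_{i,1}$ times a wedge of distinct unit vectors. □

**Lemma 2 (Merge).** *Let $\Pi_0$ and $\Pi_1$ use disjoint sets of labels, and let $f_j$ be a $b_j$-target of $\Pi_j$. Then $f_0+f_1$ is a convex combination of $(b_0+b_1)$-targets of $\Pi_0\cup\Pi_1$.*

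**Proof.** The coefficients of $\Delta_{b_0+b_1}(\Pi_0\cup\Pi_1)$ depend polynomially on $z$. A coefficient that is nonzero after a substitution for $z$ was therefore nonzero before it.

Set the last $b_1$ coordinates of $z_i$ to zero for the labels of $\Pi_0$. Set the first $b_0$ coordinates to zero for the labels of $\Pi_1$. Up to sign and renaming of variables, we obtain $\Delta_{b_0}(\Pi_0)\wedge\Delta_{b_1}(\Pi_1)$. The coefficients of the two factors lie in the exterior algebras of complementary subspaces. So the wedge of a nonzero coefficient from each factor is nonzero.

Let $Q_j$ be the convex hull of the $b_j$-targets of $\Pi_j$. A vertex $v$ of $Q_0+Q_1$ is the unique maximizer of some linear function. It thus has a unique decomposition $v=v_0+v_1$ with $v_j\in Q_j$, and each $v_j$ is a vertex of $Q_j$, hence a target. The coefficient of $\xi^v$ in the product is then a single nonzero wedge.

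Every vertex of $Q_0+Q_1$ is therefore a target of the union, and $f_0+f_1$ lies in $Q_0+Q_1$. □

**Lemma 3 (Hand over).** *Let $f$ be a $b$-target of $\Pi$, let $(x,i)\in\Pi$, and let $I$ be any set of $b$ labels. For some $j\in I$, the vector $f$ remains a $b$-target when this one token is replaced by $(x,j)$.*

**Proof.** The vectors $z_j$ with $j\in I$ form a basis of $\mathbb F^b$, so $z_i=\sum_{j\in I}\lambda_jz_j$ with $\lambda_j\in\mathbb F$. Let $\Pi_j$ be the pool after the replacement by $(x,j)$. Linearity in that one factor gives $\Delta_b(\Pi)=\sum_j\lambda_j\Delta_b(\Pi_j)$. The monomial $\xi^f$ must occur in some summand. □

**Lemma 4 (Advance).** *Let $f$ be a $b$-target of $\Pi$, and let $(x,i)\in\Pi$ with $x\notin X$. For some arc $e=(x,y)$, replacing $(x,i)$ by $(y,i)$ gives a pool with $b$-target $f-\mathbf 1_e$.*

**Proof.** Let $\Pi_e$ be the pool after the replacement. By (1), $\Delta_b(\Pi)=\sum_{e=(x,y)}\xi_e\,\Delta_b(\Pi_e)$. Again, $\xi^f$ must occur in some summand. □

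Lemma 4 leaves the width unchanged. This is why the length of the routes will cost nothing.

## 6. Expressing Behavior Models as Swappable Pairs

Our one-drill policy uses only the following symmetry.

**Definition 6 (Swappable pair).** A pair $(S,R)$ of random outcomes is *swappable* if, for every $t$, exchanging $S_t$ and $R_t$ leaves the joint distribution of the pair unchanged.

### 6.1 Wave Behavior Model (WBM)

In a WBM, the waves $R_0,\dots,R_{t_{\max}}$ are independent. Behavior within a wave may be arbitrarily correlated. An example is a phased evacuation in which independent groups are contacted at set times, and each group's locations and willingness to cooperate are random.

**Proposition 3.** *In a WBM, a drill and the emergency form a swappable pair.*

**Proof.** All waves of the two outcomes are independent, and the two waves of time $t$ have the same distribution. □

### 6.2 Individual Behavior Model (IBM)

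In an IBM, people act independently. Each has an arbitrary personal distribution over requests and the option of making none. This covers individual forms of the two models of [1]. A personal delay is a random request time. A person who heads for the nearest exit makes no request, or makes one later from somewhere along the way.

One special case is easy. Suppose that only delays are random and that people will wait indefinitely at fixed locations. Replaying the drill's optimal schedule then gives a factor $1/2$, since each person is ready no later than in the drill with probability at least $1/2$. When location or patience is random, replaying the drill may evacuate almost nobody.

An IBM need not be a WBM, because a person who responds early cannot also respond late. We restore the symmetry by giving each person an independent fair bit $\gamma_p$. Let $S'$ consist of the drill's requests by people with $\gamma_p=0$. Let $R'$ consist of the emergency's requests by people with $\gamma_p=1$.

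**Proposition 4.** *In an IBM, $(S',R')$ is swappable, and $\mathbb E[\mathrm{OPT}(R',D)]\ge\frac12\mathbb E[\mathrm{OPT}(R,D)]$ for every $D$.*

**Proof.** Put $Z=S'\cup R'$. For every value of $\gamma$, the set $Z$ contains one independent draw from each person's distribution. Hence $Z$ is independent of $\gamma$. Given $Z$, exchanging the waves of time $t$ amounts to flipping the bits of the people who appear in $Z_t$. This preserves the distribution of $\gamma$.

For the inequality, take an optimal schedule for $R$ and keep the paths of the people with $\gamma_p=1$. □

## 7. Solving the Evacuation Problem

### 7.1 The Drill_Evac Algorithm

Fix a planner and a swappable pair $(S,R)$. The policy knows $S$ in advance and sees $R$ online. Let $t_1<\dots<t_q$ be the times at which requests can occur, and put $t_{q+1}=\infty$. If these times are not known, use all time points.

Fix a total order on sets of requests. Let $C_s^0\le C_s^1$ be the two waves $S_{t_s},R_{t_s}$ listed in this order. Define a bit $\omega_s$ by
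$$S_{t_s}=C_s^{\omega_s},\qquad R_{t_s}=C_s^{1-\omega_s},$$
tossing a fair coin if the two waves are equal. The policy learns $C_s^0$, $C_s^1$ and $\omega_s$ at time $t_s$. Write $C$ for the list of all these pairs. By swappability,
$$\text{given } C,\text{ the vector }\omega\text{ is uniform on }\{0,1\}^q. \tag{2}$$

After $s$ rounds, each string $\eta\in\{0,1\}^s$ describes a possible past. In that past the drill contained the waves $C_r^{\eta_r}$ and the emergency contained the waves $C_r^{1-\eta_r}$, for $r\le s$. The string has three labels. The *reservation* label $(\eta,*)$ holds capacity for future requests. The two *scenario* labels $(\eta,0)$ and $(\eta,1)$ each carry a set of partial routes.

The procedure below returns a pool, a $2^s$-target, and the routes of all $2^{s+1}$ scenarios. Its argument $F$ is a set of requests of time at least $t_{s+1}$. Besides $F$, it uses only the first $s$ pairs of $C$. Ties are broken by fixed rules.

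> **Procedure State$(s,F)$**
>
> If $s=0$, return the pool of Lemma 1 for $\mathrm{Plan}(F)$, with $Y=\emptyset$ and the reservation label of the empty string. Its target is $\chi(\mathrm{Plan}(F))$, and there are no routes. Otherwise:
>
> 1. For $j=0,1$, call State$(s-1,\,C_s^j\cup F)$ with independent randomness. This gives a pool $\Pi_j$, a target $f_j$, and routes. Append $j$ to the strings in all their labels.
> 2. Put $\Pi=\Pi_0\cup\Pi_1$. By Lemma 2, draw a $2^s$-target $f$ of $\Pi$ whose mean is $f_0+f_1$.
> 3. Take in turn each reservation token $(\rho,(\eta,*))$ at a request of time $t_s$. Exactly $2^s$ scenario labels have a string ending in $1-\eta_s$. By Lemma 3, hand the token over to one of them, and start a route at $\rho$ in that scenario.
> 4. While some route ends at a non-exit node of time less than $t_{s+1}$, take such a route whose end is earliest, with requests before cells. Extend it and update $\Pi$ and $f$ by Lemma 4.

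Step 3 is where the drill is used. Capacity reserved for $\rho$ in a history where $\rho$ belonged to the drill passes to a history where $\rho$ really occurs.

> **Algorithm Drill_Evac**
>
> Draw a fair bit $\kappa$ and compute State$(0,S)$. At time $t_s$, compute State$(s,\bigcup_{r>s}S_{t_r})$. In Step 1, use the previous round's result for $j=\omega_s$, and compute the other call afresh. Direct the evacuees along the routes of scenario $(\omega_1\dots\omega_s,\kappa)$.

**Theorem 2.** *For every building, every planner and every swappable pair $(S,R)$, Drill_Evac is a policy all of whose routes reach exits. Its schedule $es$ satisfies*
$$\mathbb E[\chi(es)]=\tfrac12\,\mathbb E[\chi(\mathrm{Plan}(R))].$$

**Proof.** We first show by induction on $s$ that the result of State$(s,F)$ has the following properties.

- (a) The vector $f$ is a $2^s$-target of $\Pi$.
- (b) Reservation tokens are at requests in $F$. The tokens of each scenario are at the ends of its routes.
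- (c) The routes of a scenario with string $\eta$ start at requests in $\bigcup_{r\le s}C_r^{1-\eta_r}$.
- (d) Each route ends at an exit cell or at a cell of time at least $t_{s+1}$. Its other nodes have time less than $t_{s+1}$.
- (e) The routes of each scenario are disjoint.

Lemma 1 gives the case $s=0$. For $s\ge1$, Lemmas 2–4 show that every step can be carried out and maintains (a). Step 4 terminates because the network is acyclic, and its stopping rule gives (d). A reservation of time $t_s$ in $\Pi_j$ is at a request in $C_s^j$, and it passes to a string ending in $1-j$. This gives (b) and (c).

For (e), fact (F1) shows that two routes of one scenario never have the same end. All handovers of a round precede all its advances, so the routes start at distinct requests. It remains to show that a cell $y$ entered in round $s$ has not been left earlier by any route.

- Cells left in earlier rounds have time less than $t_s$, and $t_s\le\tau(y)$.
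- If $y$ is entered from a request, no cell has yet been left in round $s$.
- If $y$ is entered from a cell $x$, every cell left so far in round $s$ has time at most $\tau(x)$, and $\tau(x)<\tau(y)$.

This proves (e).

By (c), the scenario followed by the algorithm serves only requests of $R$. Its routes in each round extend those of the preceding round. An arc leaving $x$ that is chosen in round $s$ satisfies $t_s\le\tau(x)$, and the choice uses only information available at time $t_s$. So Drill_Evac is a policy. After round $q$, all its routes end at exits by (d).

We now compute the expected flow. Condition on $C$, and write $S(\eta)=\bigcup_sC_s^{\eta_s}$ for $\eta\in\{0,1\}^q$. For any state, let $g$ be the sum of its target and the incidence vectors of all routes in all its scenarios. Steps 3 and 4 leave $g$ unchanged. After Step 2, the conditional mean of $g$ is the sum of its values in the two recursive calls. The leaves of the recursion for State$(q,\emptyset)$ are the calls State$(0,S(\eta))$. Hence the final state satisfies
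$$\mathbb E[g\mid C]=\sum_{\eta\in\{0,1\}^q}\chi(\mathrm{Plan}(S(\eta))). \tag{3}$$

In the final state all tokens are at exit cells, so $f=0$ by (F3). Thus $g$ is the sum of the incidence vectors of the $2^{q+1}$ scenario schedules.

Given $C$, the vector $\omega$ affects only the order in which the algorithm evaluates this recursion tree. The final state is therefore conditionally independent of $(\omega,\kappa)$. By (2), the algorithm follows a uniformly random scenario of that state. Now (3) and (2) give
$$\mathbb E[\chi(es)\mid C]=2^{-q-1}\sum_\eta\chi(\mathrm{Plan}(S(\eta)))=\tfrac12\,\mathbb E[\chi(\mathrm{Plan}(R))\mid C].$$
Taking expectations completes the proof. □

**Example 2.** In Example 1, use the earliest-arrival planner, and let $S=\{\rho,\sigma_1\}$ and $R=\{\rho,\sigma_2\}$. In round 1, two reservations for $\rho$ pass to two of the four scenarios. In both, $p_1$ is sent to $s_2$, as the drill suggests.

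In round 2, the algorithm also computes the state it would have reached had the drill shown $\sigma_2$. That state has two reservations for $\sigma_2$, which pass to the four original scenarios. The pool stays free only if they go to the two scenarios where $s_2$ is empty. Each person is thus evacuated with probability $1/2$. □

**Corollary 1.** *In every WBM, one drill suffices to use every arc, and hence to evacuate every person, with exactly half the probability that a given planner does. In particular, a single policy achieves*
$$\mathbb E[N_{es}(D)]=\tfrac12\,\mathbb E[\mathrm{OPT}(R,D)]\quad\text{for all }D.$$

**Proof.** Combine Theorem 2 with Proposition 3. For the second statement, use the planner of Proposition 1 and note that $N_{es}(D)$ is linear in $\chi(es)$. □

By Proposition 2, the factor in the first statement cannot be improved, even when the model is known.

**Corollary 2.** *In every IBM, a single policy that uses one drill achieves*
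$$\mathbb E[N_{es}(D)]\ge\tfrac14\,\mathbb E[\mathrm{OPT}(R,D)]\quad\text{for all }D.$$

**Proof.** Run Drill_Evac on $(S',R')$ with the earliest-arrival planner. Apply Theorem 2 and Proposition 4. □

The same factors hold for any given objective that is linear in $\chi(es)$, such as personal priorities minus smoke exposure along the routes. It suffices to use a planner that maximizes that objective. The inequality in Proposition 4 holds for such objectives by the same proof.

### 7.2 Faster Algorithms

Drill_Evac can be carried out by expanding its polynomials, which takes exponential time. If we only want to count evacuees, targets are unnecessary and it is enough to keep the pool free.

Freeness is a rank condition on a polynomial matrix. Its entries have degree $O(t_{\max})$ and can be evaluated using (1). We test it by substituting random integers. A nonzero polynomial of degree $h$ vanishes at a uniform point of $\{1,\dots,K\}^r$ with probability at most $h/K$ [18]. In the statements below, "polynomial" means polynomial in $|G|$, $n$, $t_{\max}$ and $\log(1/\delta)$. The guarantees refer to exact tests, and the implementation answers all tests correctly with probability at least $1-\delta$.

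The *padded pool* of a schedule is the pool of Lemma 1 in which $Y$ contains all unused exit cells. It has exactly $|X|$ tokens. The tokens at $Y$ are called *padding*, and they never move or change labels.

**Proposition 5.** *The guarantees on $N_{es}(D)$ in Corollaries 1 and 2 can be achieved in time $2^{O(q)}$ times a polynomial.*

**Proof.** Use padded pools for $s=0$ and omit the targets. The merged pool is free by Lemma 2. In Steps 3 and 4, choose the first option that leaves the pool free, which exists by Lemmas 3 and 4. The proof that this is a policy is unchanged.

The final pool has $2^q|X|$ tokens, all at exit cells. By (F2), each exit cell $x$ has exactly $2^q$ of them. The padding at $x$ counts the plans $\mathrm{Plan}(S(\eta))$ that avoid $x$. So the number of scenarios using $x$ equals the number of plans using $x$. There are twice as many scenarios as plans, and both are uniformly distributed given $C$. Summing over the exit cells of time at most $D$ gives the guarantees.

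There are fewer than $2^{q+1}$ calls, and every matrix has order at most $2^q|X|$. □

For an IBM, further drills remove the exponential dependence. They may be simulated if a model is available. Suppose that each person has at most $M$ possible requests, and let $b=\lceil n^2M/\varepsilon^2\rceil$.

> **Algorithm Fast_Evac**
>
> Take $b$ drills $S^1,\dots,S^b$. Merge the padded pools of their earliest-arrival schedules, using distinct reservation labels. The result is $b$-free by Lemma 2.
>
> Create $4b$ scenarios. Assign the emergency to a uniformly random one, and assign further drills to the others. For each person $p$, draw an independent uniform permutation $\pi_p$ of the scenarios. Let $Y_{p,j}$ be the request of $p$, if any, in scenario $\pi_p(j)$. At each time $t$:
>
> 1. In a fixed order, consider the pairs $(p,j)$ with $j\le2b$ for which $Y_{p,j}$ has time $t$. If a reservation remains at that request, attempt to hand the first such token over to scenario $\pi_p(j)$. If the pool stays $b$-free, keep the change and start a route.
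> 2. Delete all remaining reservations at requests of time $t$.
> 3. Advance routes as in Step 4 of State, with $t+1$ in place of $t_{s+1}$, keeping the pool $b$-free.
>
> Direct the evacuees along the routes of the emergency's scenario.

**Theorem 3.** *In an IBM, Fast_Evac uses fewer than $5b$ drills and runs in time polynomial also in $M$ and $1/\varepsilon$. All its routes reach exits, and*
$$\mathbb E[N_{es}(D)]\ge\tfrac14\,\mathbb E[\mathrm{OPT}(R,D)]-\varepsilon\quad\text{for all }D.$$

**Proof.** The pool is always $b$-free, so feasibility follows as in Theorem 2. All matrices have order at most $b|X|$, which gives the running time. We now bound the number $L$ of deleted reservations.

The scenarios are identically distributed and people are independent. The $Y_{p,j}$ are therefore independent draws from the personal distributions, and they are independent of the permutations. Condition on all $Y_{p,j}$ and on $S^1,\dots,S^b$. Reveal $\pi_p(j)$ only when it is used in an attempt.

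Given the preceding attempts, $\pi_p(j)$ is uniform on more than $2b$ scenarios. By Lemma 3, at most $b-1$ scenarios would make the attempt fail. Each attempt thus succeeds with conditional probability at least $1/2$.

Consider a request $\rho$ that occurs with probability $x$. Its number of reservations is at most the number $U\sim\mathrm{Bin}(b,x)$ of outcomes among $S^1,\dots,S^b$ that contain it. Independently, the number of indices $j\le2b$ with $Y_{p,j}=\rho$ has distribution $\mathrm{Bin}(2b,x)$. The number of deletions at $\rho$ is therefore stochastically at most $(U-W)^+$, where $W\sim\mathrm{Bin}(2b,x/2)$ is independent of $U$.

The difference $U-W$ has mean zero and variance at most $2bx$. Hence
$$\mathbb E[(U-W)^+]=\tfrac12\mathbb E|U-W|\le\sqrt{bx}.$$
Summing over each person's requests by Cauchy–Schwarz gives $\mathbb E[L]\le n\sqrt{bM}\le\varepsilon b$.

At the end there are $b|X|-L$ tokens, all at exit cells and at most $b$ per cell. Let $X_D$ be the set of exit cells of time at most $D$. It holds at least $b|X_D|-L$ tokens, of which exactly $b|X_D|-\sum_{a=1}^b\mathrm{OPT}(S^a,D)$ are padding. The scenarios together therefore evacuate at least $\sum_a\mathrm{OPT}(S^a,D)-L$ people by time $D$.

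The position of the emergency is uniform and independent of the list of scenario outcomes, hence of the whole construction. Taking expectations and dividing by $4b$ proves the bound. □

## 8. Conclusions

For evacuees who act independently, a single drill raises the achievable worst-case guarantee from $O(1/\log n)$ to a constant. This holds however long the routes and however narrow the passages. For independent waves, one drill already gives the best per-person guarantee that full knowledge of the model could give in the worst case.

These are worst-case bounds. The policies decline many requests that a practical system would serve, and we have not tested them experimentally.

Three questions remain open. We do not know the best constants for the plain number of people evacuated, and in particular whether $1/4$ can be raised to $1/2$ for individual behavior. We do not know whether one drill and polynomial time can be achieved together. Finally, a fuller model would account for the congestion caused by people who never accept guidance.
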